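# Prometheus Unbound: Generic Linear Speedup without Variance Reduction in Constrained Decentralized Stochastic Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning with constraints, each agent typically applies a proximal operator to its own noisy gradient. The operator is nonlinear, so the noise becomes a bias that averaging over agents does not remove. Accordingly, the one-sample method Prometheus-SG of Liu et al. (2023) is only known to reach an error ball, and methods that provably benefit from more agents add momentum, large batches, variance reduction or a normal map. We ask how many problems need such a device, and show that almost none do. For *every* compact convex domain, *every* convex regularizer and Lebesgue-almost every linear perturbation of a nonconvex-strongly-convex bilevel problem, Prometheus-SG with $m$ agents attains the rate $\mathcal O(1/\sqrt{mT})$ as the number of iterations $T$ grows. The constant does not depend on the network. If the smooth part of the objective is strongly convex and lower-level gradients are exact, there are no exceptional problems. In general exceptions exist: we give a two-dimensional problem on which the error is $\Omega(1/\sqrt T)$ for any number of agents.

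## 1. Introduction

Constrained decentralized bilevel optimization models agents that each fit a private model while agreeing on a shared, constrained one. Liu et al. (2023) proposed the variance-reduced algorithm Prometheus for this problem. They also studied Prometheus-SG, the same method with one fresh gradient estimate per step. Their bound for it contains a constant that depends on the proximal parameter $\tau$ and does not decrease with the number of agents. They take this as evidence that constraints make variance reduction necessary.

Letting $\tau$ grow shrinks the error ball, but it also shrinks the step size. For a closely related single-level method, Yan et al. (2023) bound the squared stationarity error by $\mathcal O(\tau/T+\sigma^2/\tau)$, where $\sigma^2$ is the variance at one agent. Without constraints, the leading noise term would be $\sigma^2/(m\tau)$, and $m$ agents would need $m$ times fewer iterations than one. This is called *linear speedup*. The gap raises a question: **on which problems is the term $\sigma^2/\tau$ really present?**

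Our main results are as follows.

- **It is absent for almost every problem.** For any convex regularizer and compact convex domain, the error caused by the local proximal steps is $o(1/\tau)$ for almost every linear perturbation of the objectives (Theorem 1). Prometheus-SG therefore has asymptotic linear speedup on every connected network (Corollary 2). The constraint needs no smoothness, polyhedrality or semialgebraicity.
- **It is absent for every strongly convex problem** with exact lower-level gradients. The leading term of our bound equals the steady-state error of centralized SGD with batch size $m$ on an isotropic quadratic (Theorem 3). Strict complementarity is not needed.
- **It is present for some problems** (Proposition 4), so "almost every" cannot be removed.

The main tool is a lemma about arbitrary convex functions. Subgradients evaluated at a position error $\delta$ can violate monotonicity by an amount of order $\delta$. The violation drops to $o(\delta)$ when the reference point is replaced by a suitable small convex set.

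*Table 1. Samples per agent for squared stationarity error $\epsilon$, as $\epsilon\to0$. The first four bounds hold for every instance and have explicit transients. Ours has no explicit transient.*

| Algorithm | Added device | Bilevel | Samples |
|---|---|---|---|
| ProxGT-SA (Xin et al., 2021) | large batches | no | $\mathcal O(m^{-1}\epsilon^{-2})$ |
| Prox-DASA (Xiao et al., 2023) | momentum | no | $\mathcal O(m^{-1}\epsilon^{-2})$ |
| norM-DSGT (Huang et al., 2024) | normal map | no | $\mathcal O(m^{-1}\epsilon^{-2})$ |
| DProxSGT (Yan et al., 2023) | none | no | $\mathcal O(\epsilon^{-2})$ |
| Prometheus-SG (Liu et al., 2023) | none | yes | error ball only |
| **Prometheus-SG (this paper, almost every instance)** | none | yes | $\tilde{\mathcal O}(m^{-1}\epsilon^{-2})$ |

## 2. Related Work

**1) Decentralized Proximal Stochastic Methods:** Bianchi & Jakubowicz (2013) proved that decentralized projected SGD converges on nonconvex problems. Yan et al. (2023) gave a rate for proximal gradient tracking, without speedup. Yuan et al. (2021) call the effect of averaging local proximal steps the "curse of primal averaging." Huang et al. (2024) point to the same bias and avoid it by changing the update. Xin et al. (2021) and Xiao et al. (2023) reduce the noise before it enters the proximal operator. We keep the plain update and estimate its bias more finely.

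**2) Generic Behavior in Nonsmooth Optimization:** Sharp asymptotics for centralized constrained stochastic approximation are known under constraint qualifications or an active manifold (Duchi & Ruan, 2021; Davis et al., 2024). Such manifolds exist for generic linear perturbations of *semialgebraic* problems (Bolte et al., 2011; Drusvyatskiy et al., 2016). Recent rates for subgradient methods also rely on semialgebraic structure (Chzhen & Schechtman, 2026). General convex functions lack this structure, and we do not use it.

**3) Techniques We Borrow:** Our stationarity measure follows Davis & Drusvyatskiy (2019). Convex sets with flat sides appear as Lyapunov devices in the work of Dupuis & Ishii (1991) on reflection in polyhedra. Lemma 2 uses facial reduction (Borwein & Wolkowicz, 1981). Lemma 3 applies measure theory to a normal map (Robinson, 1992), in the spirit of Drusvyatskiy & Lewis (2011). We linearize the lower-level noise as in Polyak & Juditsky (1992).

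## 3. Problem Formulation and Applications

**1) Problem Formulation:** Agent $i\in[m]$ holds functions $f_{ij},g_{ij}$ on $\mathbb R^d\times\mathbb R^p$ for $j\in[n]$, with averages $f_i,g_i$. The agents solve

$$\min_x F(x)=\ell(x)+\varphi(x),\qquad \ell(x)=\frac1m\sum_{i=1}^m f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y). \tag{1}$$

Here $\varphi=h+\iota_{\mathcal X}$, where $h:\mathbb R^d\to\mathbb R$ is convex and $\iota_{\mathcal X}$ is the indicator of a nonempty compact convex set. We write $\partial F=\nabla\ell+\partial\varphi$ and $\mathbf y^*=(y_1^*,\dots,y_m^*)$. A bar over an iterate denotes its average over agents.

Liu et al. measure stationarity by the length of a proximal step. That length vanishes automatically as $\tau\to\infty$, so we use a measure that does not involve $\tau$.

**Definition 1** (Stationarity Error). For the small constant $\nu$ fixed in Section 4.3, let $F_\nu(x)=\min_w\{F(w)+\|w-x\|^2/(2\nu)\}$. Let $\hat x_t$ be the minimizer for $x=\bar x_t$, and put

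$$r_t=\frac{\bar x_t-\hat x_t}{\nu},\qquad \mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|r_t\|^2 .$$

We have $r_t\in\partial F(\hat x_t)$, and $\hat x_t$ is a Lipschitz function of $\bar x_t$.

**Definition 2** (Tilts). The *tilt* $c=(c_0,c_1,\dots,c_m)\in\mathbb R^{d+mp}$ adds $\langle c_0,x\rangle$ to every $f_{ij}$ and $\langle c_i,y\rangle$ to every $g_{ij}$. After a tilt is fixed, all notation refers to the tilted problem.

**2) Motivating Applications:**

- *Structured models with safety constraints.* The examples of Liu et al. use sparsity or low-rank regularization. Our results allow any convex regularizer of this kind together with any compact convex safe set, however the two meet.
- *Single-level composite learning.* This is the case where $f_{ij}$ does not depend on $y$ and $g_{ij}=\|y\|^2/2$. Only $c_0$ then matters. To our knowledge, the results are new in this case too.

## 4. Solution Approach

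We first introduce the ingredients and the algorithm, then state the convergence results and discuss the exceptional problems. All proofs are in the appendix.

### 4.1. Preliminaries

**1) Network-Consensus Matrix:** The matrix $\mathbf M$ is symmetric and doubly stochastic, with positive diagonal and a connected graph. Hence $\|\mathbf M^l-\frac1m\mathbf 1\mathbf 1^\top\|\le\lambda^l$ for some $\lambda\in(0,1)$.

**2) Stochastic Gradient Estimator:** Let $\bar\nabla f_i=\nabla_xf_i-\nabla^2_{xy}g_i[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i$. Using independent uniform indices $j,j_0,\dots,j_K$, the estimator of Liu et al. is

$$p_i=\nabla_xf_{ij}-\frac1{L_g}\nabla^2_{xy}g_{ij_0}\,\mathbf H_K\,\nabla_yf_{ij},\qquad \mathbf H_0=I,\qquad \mathbf H_l=I+\Big(I-\frac{\nabla^2_{yy}g_{ij_l}}{L_g}\Big)\mathbf H_{l-1}.$$

They draw the depth at random, whereas we fix it at $K$. With the constants of Assumption 1 below, summing geometric series gives $\|\mathbf H_K\|\le L_g/\mu_g$ and $\|\mathbb Ep_i-\bar\nabla f_i\|=\mathcal O((1-\mu_g/L_g)^K)$.

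**3) Monotonicity Defect:** For a nonempty compact convex set $B$ with projection $\Pi_B$, and a vector $v$, define

$$\operatorname{def}_{G,\delta}(B,v)=\sup\big\{\langle v-s,\;x-\Pi_Bx\rangle:\ \|x-x'\|\le\delta,\ s\in\partial\varphi(x'),\ \|s\|\le G\big\}.$$

If $v\in\partial\varphi(w)$, monotonicity of $\partial\varphi$ gives

$$\operatorname{def}_{G,\delta}(\{w\},v)\le(G+\|v\|)\,\delta. \tag{2}$$

With $\delta$ of order $1/\tau$, a bound of this type is what produces the term $\sigma^2/\tau$.

### 4.2. The Prometheus-SG Algorithm

The parameters are $\tau>0$, $0<\alpha\le\min_i\mathbf M_{ii}$ and $0<\beta\le1/L_g$. The effective step size is $\gamma=\alpha/\tau$. All agents start at $(x^0,y^0)$ with $x^0\in\mathcal X$, and $u_{i,-1}=p_{i,-1}=0$. In iteration $t\ge0$, agent $i$ does the following with fresh independent samples.

- *Step 1 (Estimation and Tracking):* Compute $p_{i,t}$ at $(x_{i,t},y_{i,t})$, and set $u_{i,t}=\sum_{i'}\mathbf M_{ii'}u_{i',t-1}+p_{i,t}-p_{i,t-1}$.
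- *Step 2 (Local Proximal Step):* Set $\tilde x_{i,t}=\arg\min_x\{\langle u_{i,t},x\rangle+\frac\tau2\|x-x_{i,t}\|^2+\varphi(x)\}$.
- *Step 3 (Updates):* Set $x_{i,t+1}=\sum_{i'}\mathbf M_{ii'}x_{i',t}+\alpha(\tilde x_{i,t}-x_{i,t})$. For a uniform index $j$, set $y_{i,t+1}=y_{i,t}-\beta\nabla_yg_{ij}(x_{i,t},y_{i,t})$.

### 4.3. Convergence Analysis of the Prometheus-SG Algorithm

We use the smoothness and variance assumptions of Liu et al. Tilts preserve them.

**Assumption 1.** Each $g_{ij}(x,\cdot)$ is $\mu_g$-strongly convex, and $\nabla_yg_{ij}$ is $L_g$-Lipschitz in $(x,y)$. The maps $\nabla^2_{xy}g_{ij}$, $\nabla^2_{yy}g_{ij}$ and $\nabla f_{ij}$ are Lipschitz, and $\nabla_yf_{ij}$ is bounded.

**Assumption 2.** The variances of $p_i$ and of the sampled gradient $\nabla_yg_{ij}$ are at most $\sigma_f^2$ and $\sigma_g^2$.

Under Assumption 1, $\nabla\ell(x)=\frac1m\sum_i\bar\nabla f_i(x,y_i^*(x))$, and the maps $\bar\nabla f_i$, $y_i^*$ and $\nabla\ell$ are Lipschitz (see Ghadimi & Wang, 2018). Let $L\ge L_g/\mu_g$ be a common Lipschitz constant, and set

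$$\nu=\frac1{200L^2},\qquad \Delta=\max_{\mathcal X}F-\min_{\mathcal X}F,\qquad Y=\max_{i,\;x\in\mathcal X}\frac{\|\nabla_yg_i(x,y^0)\|}{\mu_g}.$$

We distinguish two kinds of constants. The symbol $C_0$ depends only on $L,\mu_g,\Delta,Y$. The symbol $C$ may depend on the whole instance and on $\mathbf M$, but not on $\alpha,\beta,\tau,K,t,T$. The notation $o(\cdot)$ refers to $\tau\to\infty$ for a fixed instance and network, uniformly in $\alpha,K,t,T$.

The first lemma reduces the algorithm to a subgradient method with position errors.

**Lemma 1** (Averaged Dynamics). There is a constant $G$, of the same kind as $C$, for which the following hold surely. All $x_{i,t}$ lie in $\mathcal X$, and

$$\bar x_{t+1}=\bar x_t-\gamma(\bar p_t+\bar s_t)\qquad\text{with}\quad s_{i,t}\in\partial\varphi(\tilde x_{i,t}).$$

The vectors $y_{i,t},p_{i,t},s_{i,t}$ have norm at most $G$. The points $x_{i,t},\tilde x_{i,t},\bar x_t,\bar x_{t+1}$ lie within $G/\tau$ of one another.

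The second lemma improves on (2). As an illustration, take $\varphi(x)=|x|$ and $w=v=0$. The set $\{0\}$ has defect $\delta$, while $[-\delta,\delta]$ has defect $0$. A similar improvement is possible at every point of every convex function.

**Lemma 2** (Thickening). Let $v\in\partial\varphi(w)$ and $G,\eta>0$. There is a compact convex set $B$ such that $\operatorname{def}_{G,\delta}(w+\delta B,\,v)\le\eta\delta$ for all sufficiently small $\delta$.

The threshold on $\delta$ depends on $(w,v)$. A nonconvex analysis needs many reference points at once, and genericity supplies the missing uniformity. Put $w(z)=\operatorname{prox}_\varphi(z)$ and $v(z)=z-w(z)$. Both maps are nonexpansive, and $z\mapsto(w(z),v(z))$ parametrizes the graph of $\partial\varphi$. Define a Lipschitz map from $\mathbb R^{d+mp}$ to itself by

$$\mathcal N(z,\mathbf y)=\Big(v(z)+\frac1m\sum_i\bar\nabla f_i(w(z),y_i),\ \ \nabla_yg_1(w(z),y_1),\ \dots,\ \nabla_yg_m(w(z),y_m)\Big).$$

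**Lemma 3** (Generic Instances). There is a Lebesgue-null set of tilts, independent of $\mathbf M$, outside which the following hold.

(i) The map $\mathcal N$ has finitely many zeros and is differentiable at each. Whenever $r\in\partial F(w)$, the point $(w+r-\nabla\ell(w),\,\mathbf y^*(w))$ is within $C\|r\|$ of a zero.

(ii) Fix $G,\eta>0$, and let $\delta$ be sufficiently small. For every pair $(w,r)$ with $r\in\partial F(w)$, there are a compact convex set $B$ and a vector $v$ with

$$\max_{x\in B}\|x-w\|\le\eta\sqrt\delta,\qquad \|v+\nabla\ell(w)-r\|\le\eta\sqrt\delta,\qquad \operatorname{def}_{G,\delta}(B,v)\le\eta(\delta+\|r\|^2).$$

These lemmas give the main result.

**Theorem 1.** Let Assumptions 1–2 hold, and let the tilt lie outside the null set of Lemma 3. Take $\beta=2\gamma/(\mu_g\nu)$ and $K\ge(L_g/\mu_g)\log\tau$. Then on every network, for all sufficiently large $\tau$, all admissible $\alpha$ and all $T\ge1$,

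$$\mathcal E_T\le C_0\left(\frac1{\gamma T}+\frac{\gamma(\sigma_f^2+\sigma_g^2)}m\right)+o\!\left(\frac1\tau\right).$$

Fixing $\alpha$ and choosing $\tau=\alpha\sqrt{T/m}$ yields the following.

**Corollary 2** (Sample and Communication Complexities). For almost every tilt and every network,

$$\limsup_{T\to\infty}\sqrt{mT}\;\mathcal E_T\le C_0(1+\sigma_f^2+\sigma_g^2).$$

For all small $\epsilon$, Prometheus-SG thus reaches $\mathcal E_T\le\epsilon$ with $\mathcal O(m^{-1}\epsilon^{-2})$ communication rounds and $\mathcal O(m^{-1}\epsilon^{-2}\log(1/\epsilon))$ samples per agent.

Under strong convexity one reference point suffices, so no tilt is needed.

**Theorem 3.** Let Assumptions 1–2 hold with $\sigma_g=0$. Let $\ell$ be $\mu$-strongly convex on $\mathcal X$, and let $x^*$ minimize $F$. Take $\beta=1/L_g$ and $K\ge(L_g/\mu_g)\log\tau$. Then on every network, for all sufficiently large $\tau$ and all $t$,

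$$\mathbb E\|\bar x_t-x^*\|^2\le Ce^{-\mu\gamma t}+\frac{\gamma\sigma_f^2}{2\mu m}+o\!\left(\frac1\tau\right).$$

For comparison, centralized SGD with batch size $m$ on $\frac\mu2\|x\|^2$ has steady-state error $\gamma\sigma_f^2/(\mu m(2-\gamma\mu))$.

The proofs use the upper-level update only through Lemma 1. Both theorems therefore also hold for the baseline Prox-DSGD of Liu et al., in which $u_{i,t}=p_{i,t}$.

### 4.4. Discussion: The Exceptional Problems

The exceptional set in Theorem 1 can be nonempty. Write $x=(a,b)$, and give every agent the four samples

$$f_{ij}=-\tfrac12a^2+\xi_jb,\qquad \xi_j\in\{-9,-3,3,9\},\qquad g_{ij}=\tfrac12y^2 .$$

Let $\mathcal X=[0,1]\times[-1,1]$, $h=\max\{a^2,|b|\}$, $x^0=(1,0)$ and $y^0=0$.

**Proposition 4.** On this instance, for every network, all sufficiently large $\tau$, all admissible $\alpha$ and all $T\ge1$,

$$\mathcal E_T\ge10^{-3}\max\{1/\tau,\ 1/\sqrt T\}.$$

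Here $h$ pulls $a$ toward zero only inside the cusp $|b|\le a^2$. Once $a$ is of order $\tau^{-1/2}$, the noise throws most local proximal points out of the cusp, and the pull is lost.

The example also limits what can be said about the transient. For fixed parameters, $\mathcal E_T$ is continuous in the tilt. So for large $m$, the term $o(1/\tau)$ in Theorem 1 cannot be uniform over the generic tilts near this instance.

## 5. Conclusion

We showed that the bias from local proximal steps is of lower order for almost every constrained decentralized bilevel problem, whatever the convex regularizer and compact convex domain. Prometheus-SG then has asymptotic linear speedup with no added device. Variance reduction is still useful: it gives the $\mathcal O(1/T)$ rate of Prometheus and guarantees that are uniform over instances. Our argument gives no rate for the lower-order term.

## A. Proof of Main Results

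Let $\mathbb E_t$ condition on all samples drawn before iteration $t$. Each iterate takes finitely many values, so every selection made below is measurable. The bias of the averaged estimator is $e_t=\mathbb E_t\bar p_t-\nabla\ell(\bar x_t)$. Throughout, $G$ is the constant of Lemma 1 and $\delta=G/\tau$.

Write $\mathbb A[X_t]=\frac1T\sum_{t<T}\mathbb EX_t$. We repeatedly use the following *shift bound*: if all $\mathbb EX_t$ lie in an interval of length $W$, then $|\mathbb A[X_{t+j}]-\mathbb A[X_t]|\le jW/T$.

Put $k=\lfloor\nu/\gamma\rfloor$ and

$$D_j=\mathbb A\|\bar x_{t+j}-\bar x_t\|^2,\qquad \bar D=\max_{j\le k}D_j,\qquad A_j=\mathbb A\|\bar x_{t+j}-\hat x_t\|^2,\qquad \mathcal B=\max_{0\le j\le k}\mathbb A\|e_{t+j}\|^2,$$

$$U=\frac1{\gamma T}+\frac{\gamma(\sigma_f^2+\sigma_g^2)}m,\qquad S=\frac1\tau+\frac1{\gamma T}+\mathcal E_T+\mathcal B .$$

Note that $A_0=\nu^2\mathcal E_T$. Error terms of the form $o(1)S$ will be absorbed at the end. The proof of Theorem 1 has four steps.

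**Step 1:**

**Lemma 4** (One-Step Inequality). Let $(B,v)$ be determined before iteration $t$, and let $\Phi=\frac12\operatorname{dist}^2(\cdot,B)$. Then

$$\mathbb E_t\Phi(\bar x_{t+1})\le\Phi(\bar x_t)+\frac{\gamma^2\sigma_f^2}{2m}+\gamma\operatorname{def}_{G,\delta}(B,v)-\gamma\,\mathbb E_t\big\langle\nabla\Phi(\bar x_{t+1}),\ \nabla\ell(\bar x_t)+e_t+v\big\rangle .$$

*Proof.* The function $\Phi$ is convex and $1$-smooth, with $\nabla\Phi(x)=x-\Pi_Bx$. Let $x^\circ=\bar x_t-\gamma(\bar p_t-\mathbb E_t\bar p_t)$. Smoothness and independence across agents give $\mathbb E_t\Phi(x^\circ)\le\Phi(\bar x_t)+\gamma^2\sigma_f^2/(2m)$. Convexity and Lemma 1 give

$$\Phi(\bar x_{t+1})\le\Phi(x^\circ)-\gamma\big\langle\nabla\Phi(\bar x_{t+1}),\ \nabla\ell(\bar x_t)+e_t+\bar s_t\big\rangle .$$

Since $\|\tilde x_{i,t}-\bar x_{t+1}\|\le\delta$ for every $i$, replacing $\bar s_t$ by $v$ costs at most $\gamma\operatorname{def}_{G,\delta}(B,v)$. ∎

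**Step 2:**

**Lemma 5** (Coarse Displacement Bound). For $j\le k$, we have $D_j\le Cj\gamma S$ and $A_j\le CS$.

*Proof.* Let $t'=t+j$. The subgradient inequality, Lemma 1 and the Lipschitz continuity of $h$ on $\mathcal X$ give

$$\langle\nabla\ell(\bar x_{t'})+\bar s_{t'},\ \bar x_t-\bar x_{t'}\rangle\le F(\bar x_t)-F(\bar x_{t'})+\tfrac L2\|\bar x_t-\bar x_{t'}\|^2+C/\tau .$$

Expand $\|\bar x_{t'+1}-\bar x_t\|^2$, apply $\mathbb A$, and use the shift bound for $F$. This yields

$$D_{j+1}\le(1+2L\gamma)D_j+\gamma\,(2j\Delta/T+\mathcal B+C/\tau).$$

The last bracket is at most $CS$ for $j\le k$, and $(1+2L\gamma)^k\le2$. Since $D_0=0$, the first claim follows. The second follows from $A_j\le2D_j+2A_0$. ∎

**Step 3:**

**Lemma 6** (Refined Bounds). Under the conditions of Theorem 1,

$$\mathcal E_T\le\frac{2\Delta}{\gamma T}+\frac{\gamma\sigma_f^2}{\nu m}+2\mathcal B+o(1)S, \tag{3}$$

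$$\bar D\le32\nu^2(\mathcal E_T+2\mathcal B)+C_0U+o(1)S. \tag{4}$$

*Proof.* Lemma 3(ii) holds for every fixed $\eta$, so it holds for some $\eta=o(1)$. Fix $t$, and take the pair $(B,v)$ that it assigns to $(\hat x_t,r_t)$. Put $a_l=\bar x_{t+l}-\hat x_t$. Then

$$\nabla\Phi(\bar x_{t+l+1})=a_l+o(\tau^{-1/2}),\qquad v=r_t-\nabla\ell(\hat x_t)+o(\tau^{-1/2}),$$

$$\big|2\Phi(\bar x_{t+l})-\|a_l\|^2\big|\le o(1)\,(\tau^{-1}+\|a_l\|^2).$$

Apply Lemma 4 at time $t+l$ with this pair. The defect minus the inner product is at most

$$-\langle a_l,\ r_t+e_{t+l}\rangle+L\|a_l\|^2+o(1)\big(\tau^{-1}+\|r_t\|^2+\|a_l\|^2+\|e_{t+l}\|^2\big).$$

Since $r_t=a_0/\nu$, we have

$$-\langle a_l,r_t\rangle=\frac{\|a_l-a_0\|^2-\|a_l\|^2-\|a_0\|^2}{2\nu},\qquad -\langle a_l,e_{t+l}\rangle\le\frac{\|a_l\|^2}{4\nu}+\nu\|e_{t+l}\|^2 .$$

Also $L\le1/(4\nu)$. Sum over $l<j$, apply $\mathbb A$, and bound the error terms by Lemma 5. For every $j\le k$,

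$$A_j\le A_0+\frac\gamma\nu\sum_{l<j}(D_l-A_0)+\frac{j\gamma^2\sigma_f^2}m+2j\gamma\nu\mathcal B+\omega S, \tag{5}$$

where $0<\omega=o(1)$ does not depend on $j$.

To prove (3), note that $F_\nu(\bar x_{t+j})-F_\nu(\bar x_t)\le(\|a_j\|^2-\|a_0\|^2)/(2\nu)$. On $\mathcal X$ we have $\min F\le F_\nu\le F$, so the shift bound gives $A_j-A_0\ge-2\nu j\Delta/T$. Insert this in (5), divide by $j\gamma\nu$, and use Lemma 5:

$$\mathcal E_T\le\frac{2\Delta}{\gamma T}+\frac{\gamma\sigma_f^2}{\nu m}+2\mathcal B+C\Big(j\gamma+\frac\omega{j\gamma}\Big)S .$$

Now take $j=\lceil\sqrt\omega/\gamma\rceil$, which is at most $k$ for large $\tau$.

To prove (4), let $X=2\nu^2\mathcal B+\nu\gamma\sigma_f^2/m+\omega S$. Inserting $D_l\le2A_l+2A_0$ in (5) gives $A_j\le2A_0+X+\frac{2\gamma}\nu\sum_{l<j}A_l$. By Gronwall's inequality, $A_j\le e^2(2A_0+X)$. Hence $D_j\le32(A_0+X)$. ∎

**Step 4:**

**Lemma 7** (Lower-Level Error). Under the conditions of Theorem 1,

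$$\mathcal B\le144L^4\bar D+16L^2\nu^2\mathcal E_T+C_0U+o(1)S. \tag{6}$$

*Proof.* Define noise-free iterates by $\check y_{i,0}=y^0$ and $\check y_{i,t+1}=\check y_{i,t}-\beta\nabla_yg_i(\bar x_t,\check y_{i,t})$. Put

$$\Lambda_t=\max_i\|\check y_{i,t}-y_i^*(\bar x_t)\|,\qquad d_{i,t}=y_{i,t}-\check y_{i,t},\qquad n_t=\frac1m\sum_i\big[\bar\nabla f_i(\hat x_t,y_{i,t})-\bar\nabla f_i(\hat x_t,\check y_{i,t})\big],$$

and let $\mathbf d_t$ stack the $d_{i,t}$. By Lemma 1 and the choice of $K$,

$$\|e_t\|\le L\Lambda_t+2L\nu\|r_t\|+\|n_t\|+C/\tau. \tag{7}$$

*(a) The lag $\Lambda_t$.* For large $\tau$, we have $\beta\le1/L_g$ and $1\le\beta\mu_gk\le2$. A gradient step on $g_i(x,\cdot)$ contracts by the factor $1-\beta\mu_g$. This gives $\Lambda_t\le2Y$. Comparing $k$ steps with the fixed point $y_i^*(\bar x_t)$ also gives

$$\Lambda_{t+k}\le\tfrac12\Lambda_t+\frac{2L}k\sum_{l<k}\|\bar x_{t+l}-\bar x_t\|+L\|\bar x_{t+k}-\bar x_t\| .$$

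Squaring and using the shift bound,

$$\mathbb A[\Lambda_t^2]\le36L^2\bar D+C_0/(\gamma T). \tag{8}$$

*(b) Moments of $\mathbf d_t$.* Let $\zeta_{i,t}$ be the centered noise in the lower-level gradient, which is bounded by Lemma 1. Let $H_{i,t}$ be the mean of $\nabla^2_{yy}g_i(\bar x_t,\cdot)$ on the segment from $\check y_{i,t}$ to $y_{i,t}$. Then

$$d_{i,t+1}=(I-\beta H_{i,t})d_{i,t}-\beta\zeta_{i,t}+\mathcal O(\beta/\tau), \tag{9}$$

where the last term is determined before iteration $t$. Expanding powers and using $\beta\le C/\tau$,

$$\mathbb E\|d_{i,t+1}\|^2\le(1-\beta\mu_g)\mathbb E\|d_{i,t}\|^2+C\beta/\tau,$$

$$\mathbb E\|d_{i,t+1}\|^4\le(1-\beta\mu_g)\mathbb E\|d_{i,t}\|^4+C\beta^2\,\mathbb E\|d_{i,t}\|^2+C\beta/\tau^2 .$$

Hence $\mathbb E\|\mathbf d_t\|^2\le C/\tau$ and $\mathbb E\|\mathbf d_t\|^4\le C/\tau^2$ for all $t$.

*(c) Averaging over agents.* Fix an integer $N$ and a number $\theta>0$. Let $q=Nk$, and for $l\le q$ put

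$$\rho_{t,l}=\|r_t\|+\|\bar x_{t+l}-\bar x_t\|+\Lambda_{t+l}+\|\mathbf d_{t+l}\| .$$

This quantity is bounded. Lemma 5, (8), part (b) and the shift bound give $\mathbb A[\rho_{t,l}^2]\le C_NS$. By Cauchy–Schwarz and $S\ge1/\tau$,

$$\mathbb A\big[\rho_{t,l}\|\mathbf d_{t+l}\|^2\big]\le C_NS/\sqrt\tau. \tag{10}$$

The point $z_t=\hat x_t+r_t-\nabla\ell(\hat x_t)$ is a Lipschitz function of $\bar x_t$ and satisfies $w(z_t)=\hat x_t$. By Lemma 3(i), choose a zero of $\mathcal N$ within $C\|r_t\|$ of $(z_t,\mathbf y^*(\hat x_t))$. Let $J_i/m$ be the $y_i$-derivative of the first block of $\mathcal N$ at this zero, so $\|J_i\|\le L$.

The vector $n_{t+q}$ is the difference of that block at $(z_{t+q},\mathbf y_{t+q})$ and $(z_{t+q},\check{\mathbf y}_{t+q})$. Both points are within $C\rho_{t,q}$ of the zero. The linearization error is therefore at most $\sqrt\theta\,\rho_{t,q}$ when $\rho_{t,q}$ is below a threshold, which we take common to the finitely many zeros. It is always at most $2L\|\mathbf d_{t+q}\|$. Thus

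$$\Big\|n_{t+q}-\frac1m\sum_iJ_id_{i,t+q}\Big\|^2\le\theta\rho_{t,q}^2+C_\theta\,\rho_{t,q}\|\mathbf d_{t+q}\|^2. \tag{11}$$

Next freeze the Hessians. Let $H_i=\nabla^2_{yy}g_i(\bar x_t,y_i^*(\bar x_t))$ and $d_i'=-\beta\sum_{l<q}(I-\beta H_i)^{q-1-l}\zeta_{i,t+l}$. We have $\|H_{i,t+l}-H_i\|\le C\rho_{t,l}$, so (9) gives

$$\|d_{i,t+q}-d_i'\|\le e^{-N}\|d_{i,t}\|+C\beta\sum_{l<q}(1-\beta\mu_g)^{q-1-l}\big(\rho_{t,l}\|\mathbf d_{t+l}\|+1/\tau\big). \tag{12}$$

The matrices $J_i,H_i$ are determined before iteration $t$, and the noises are orthogonal across agents and times. Hence

$$\mathbb E\Big\|\frac1m\sum_iJ_id_i'\Big\|^2\le\frac{L^2\beta\sigma_g^2}{\mu_gm}. \tag{13}$$

Combining (10)–(13),

$$\mathbb A\|n_{t+q}\|^2\le\frac{2L^2\beta\sigma_g^2}{\mu_gm}+\big(Ce^{-2N}+C_N\theta+C_{N,\theta}\tau^{-1/2}\big)S .$$

Since $\mathbb E\|n_t\|^2\le C/\tau$, removing the shift by $q$ costs at most $C_NS/\tau$. Choose $N$ large, then $\theta$ small, then $\tau$ large. This shows $\mathbb A\|n_t\|^2\le C_0U+o(1)S$.

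*(d) Conclusion.* Squaring (7) and using (8) and part (c) bounds $\mathbb A\|e_t\|^2$ by the right side of (6). We also have $\|e_t\|\le L\Lambda_t+L\|\mathbf d_t\|+C/\tau$, so $\mathbb E\|e_t\|^2\le C_0$ for large $\tau$. Shifting by at most $k$ therefore adds at most $C_0/(\gamma T)$. ∎

**Proof of Theorem 1.** Substitute (4) and then (3) into (6). The coefficient of $\mathcal B$ on the right is at most $(144\cdot128+32)L^4\nu^2<1/2$. Hence $\mathcal B\le C_0U+o(1)S$, and (3) gives

$$\mathcal E_T+\mathcal B\le C_0U+o(1)\Big(\frac1\tau+\frac1{\gamma T}+\mathcal E_T+\mathcal B\Big).$$

For large $\tau$, the last three terms in the bracket can be absorbed. ∎

**Proof of Theorem 3.** Fix $\eta\in(0,1/2)$. Apply Lemma 2 with $w=x^*$ and $v=-\nabla\ell(x^*)$, and let $\Phi=\frac12\operatorname{dist}^2(\cdot,x^*+\delta B)$. Put $a=\bar x_t-x^*$ and $\vartheta=1-\mu_g/(2L_g)$.

Since $\sigma_g=0$, each step contracts $\|y_{i,t}-y_i^*(x_{i,t})\|$ by the factor $\vartheta$ and then adds at most $C/\tau$. So $\|e_t\|\le C(\tau^{-1}+\vartheta^t)$. Moreover,

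$$\|\nabla\Phi(\bar x_{t+1})-a\|\le C_\eta/\tau,\qquad \big|\sqrt{2\Phi(\bar x_t)}-\|a\|\big|\le C_\eta/\tau .$$

By strong convexity and Young's inequality, the inner product in Lemma 4 is at least $2\mu(1-\eta)\Phi(\bar x_t)-C_\eta\tau^{-2}-C\vartheta^t$ for large $\tau$. Therefore

$$\mathbb E\Phi(\bar x_{t+1})\le\big(1-2\mu(1-\eta)\gamma\big)\mathbb E\Phi(\bar x_t)+\gamma\Big(\frac{\gamma\sigma_f^2}{2m}+\frac{\eta G}\tau+\frac{C_\eta}{\tau^2}+C\vartheta^t\Big).$$

Unroll this recursion, and use $\|a\|^2\le2(1+\eta)\Phi(\bar x_t)+C_\eta\tau^{-2}$ and $\gamma\le1/\tau$. We obtain

$$\mathbb E\|\bar x_t-x^*\|^2\le Ce^{-\mu\gamma t}+\frac{\gamma\sigma_f^2}{2\mu m}+\frac{C\eta}\tau+\frac{C_\eta}{\tau^2}.$$

The result follows because $\eta$ is arbitrary. ∎

**Proof of Proposition 4.** Superscripts $a,b$ denote coordinates. All statements are for $\tau$ above a threshold that depends only on the network.

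*Stationarity controls distance.* Let $w=(a,b)\in\mathcal X$ and $r\in\partial F(w)$. Every subgradient of $h$ at $w$ has inner product $2h(w)$ with $(a,2b)$. Every normal to $\mathcal X$ at $w$ has nonnegative inner product with that vector. So

$$2\|r\|\|w\|\ge\langle r,(a,2b)\rangle\ge2h(w)-a^2\ge h(w)\ge\tfrac12\|w\|^2 .$$

Thus $\|\hat x_t\|\le4\|r_t\|$ and $\|\bar x_t\|\le5\|r_t\|$. It follows that $\mathcal E_T\ge\mathbb A[\bar a_t^2]/25$.

*Multiplicative dynamics.* Lemma 1 gives $\bar a_{t+1}=\bar a_t+\gamma(\bar a_t-\bar s_t^a)$. The number $q_{i,t}=a_{i,t}-u_{i,t}^a/\tau$ is determined before iteration $t$, because the first coordinate has no sampling noise. It equals $\tilde a_{i,t}+s_{i,t}^a/\tau$, and $s_{i,t}^a\ge0$ when $\tilde a_{i,t}>0$. Hence $\tilde a_{i,t}\le|q_{i,t}|$. Also $s_{i,t}^a\le2\tilde a_{i,t}$ if $\tilde a_{i,t}<1$, and $s_{i,t}^a\le C\tilde a_{i,t}$ always.

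We show by induction that $\bar a_{t+1}\ge\sqrt\lambda\,\bar a_t$. Suppose this holds before time $t$. Formula (14) below gives $|u_{i,t}^a|\le C\sum_{l\le t}\lambda^l\bar a_{t-l}\le C\bar a_t$, so

$$\frac1m\sum_i|q_{i,t}|\le\tfrac32\bar a_t .$$

Consequently $Z_t=1-\frac1{m\bar a_t}\sum_i(s_{i,t}^a)_+$ satisfies $|Z_t|\le C$, and $\bar a_{t+1}\ge(1+\gamma Z_t)\bar a_t\ge\sqrt\lambda\,\bar a_t$. This completes the induction. If $\bar a_t\le3/4$, then every $\tilde a_{i,t}<1$, so $Z_t\ge-2$.

*Repulsion from the cusp.* Suppose $\bar a_t\le1/(2\sqrt\tau)$. Then $\tilde a_{i,t}^2\le1/\tau$ by Lemma 1. The event $s_{i,t}^a>0$ requires $|\tilde b_{i,t}|\le\tilde a_{i,t}^2$, and in that case $|s_{i,t}^b|\le1$. It therefore requires $|\tau b_{i,t}-u_{i,t}^b|\le2$.

Given the past, $u_{i,t}^b$ takes four equally likely values spaced $6$ apart. At most one meets this requirement. So $\mathbb E_t(s_{i,t}^a)_+\le|q_{i,t}|/2$, and $\mathbb E_tZ_t\ge1/4$.

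Together with the previous bounds on $Z_t$, this gives $\mathbb E_tZ_t\ge\frac14-9\tau\bar a_t^2$ for every value of $\bar a_t$. Since $\bar a_T\le1=\bar a_0$,

$$0\ge\mathbb E\log\bar a_T\ge\gamma\sum_{t<T}\Big(\frac14-9\tau\,\mathbb E\bar a_t^2-C\gamma\Big).$$

Hence $\mathbb A[\bar a_t^2]\ge1/(40\tau)$.

*The initial phase.* The bounds on $Z_t$ also give $\bar a_t\ge\frac34-C\gamma-2\gamma t\ge\frac12$ for $t\le\tau/10$. So $\mathbb A[\bar a_t^2]\ge\frac1{40}\min\{1,\tau/T\}$. The larger of the two lower bounds is at least $1/(40\sqrt T)$. ∎

## B. Supporting Lemmas

### B.1. Proof of Lemma 1

Since $\alpha\le\mathbf M_{ii}$, each $x_{i,t+1}$ is a convex combination of points of $\mathcal X$. Contraction of the lower-level step gives

$$\|y_{i,t+1}\|\le(1-\beta\mu_g)\|y_{i,t}\|+\beta\max_{j,\;x\in\mathcal X}\|\nabla_yg_{ij}(x,0)\| .$$

So $y_{i,t}$ is bounded. Since $\|\mathbf H_K\|\le L_g/\mu_g$, so is $p_{i,t}$. Stacking the agents,

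$$\mathbf u_t=\mathbf p_t+\sum_{l=1}^t(\mathbf M^l-\mathbf M^{l-1})\,\mathbf p_{t-l}. \tag{14}$$

Hence $\bar u_t=\bar p_t$, and $u_{i,t}$ is bounded.

Comparing the proximal objective at $\tilde x_{i,t}$ and $x_{i,t}$ gives $\|\tilde x_{i,t}-x_{i,t}\|\le C/\tau$, because $h$ is Lipschitz on $\mathcal X$. The vector $s_{i,t}=\tau(x_{i,t}-\tilde x_{i,t})-u_{i,t}$ is therefore bounded, and it lies in $\partial\varphi(\tilde x_{i,t})$ by optimality. Averaging Step 3 gives the recursion for $\bar x_t$. Finally, the consensus error equals

$$\alpha\sum_{l<t}\big(\mathbf M^l-\tfrac1m\mathbf 1\mathbf 1^\top\big)(\tilde{\mathbf x}_{t-1-l}-\mathbf x_{t-1-l}),$$

which has norm at most $C/\tau$. ∎

### B.2. Proof of Lemma 2

Write $\chi_Q(x)=\max_{s\in Q}\langle s,x\rangle$ for the support function of $Q$.

**Claim.** Every compact convex set $Q\ni0$ contains a compact convex set $Q'$, with $0$ in its relative interior, that has the following property. For all $R,\eta>0$, some $b\perp Q'$ satisfies

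$$\chi_Q(b+x)\le\chi_{Q'}(x)+\eta\qquad\text{for }\|x\|\le R .$$

We use induction on $\dim Q$. If $0$ is in the relative interior of $Q$, take $Q'=Q$ and $b=0$.

Otherwise, some linear form $\langle u,\cdot\rangle$ is nonpositive and not identically zero on $Q$. The face $Q_1=Q\cap u^\perp$ contains $0$ and has smaller dimension. As $t\to\infty$, $\chi_Q(tu+x)$ decreases to $\chi_{Q_1}(x)$, uniformly on bounded sets by Dini's theorem. Apply the induction hypothesis to $Q_1$ with tolerance $\eta/2$ to get $Q'$ and $b_1$. Then $b=b_1+tu$ works for large $t$. This proves the claim.

*Reduction to a Lipschitz function.* Let $G'=G+\|v\|$ and

$$\psi(x)=\inf_{x'}\big\{\varphi(w+x')-\varphi(w)-\langle v,x'\rangle+G'\|x-x'\|\big\}.$$

This function is convex and $G'$-Lipschitz, with $\psi\ge0=\psi(0)$. If $s\in\partial\varphi(w+x')$ and $\|s\|\le G$, then $s-v\in\partial\psi(x')$. Indeed, the infimal convolution does not increase the function and preserves affine minorants of slope at most $G'$.

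Put $\psi_\delta(x)=\psi(\delta x)/\delta$. After rescaling, it suffices to find $B$ such that, for small $\delta$,

$$\langle s,\ x-\Pi_Bx\rangle\ge-\eta\qquad\text{whenever }\|e\|\le1\text{ and }s\in\partial\psi_\delta(x+e). \tag{15}$$

*Construction of $B$.* Let $Q=\partial\psi(0)$. As $\delta\downarrow0$, $\psi_\delta$ decreases to $\chi_Q$ (Rockafellar, 1970, Theorems 23.1 and 23.4). The convergence is again uniform on bounded sets.

Take $Q'$ from the claim, and let $V=\operatorname{span}Q'$. Since $0$ is relatively interior to $Q'$, there is $\kappa>0$ with $\chi_{Q'}\ge\kappa\|\cdot\|$ on $V$. Set $R=2G'/\kappa$. Take $b\perp V$ from the claim, with radius $R+1$ and tolerance $\eta/2$, and define

$$B=b+\{x\in V:\|x\|\le R\}.$$

The function $\chi_{Q'}$ depends only on the $V$-component of its argument. So for small $\delta$, we have $\psi_\delta\le\chi_{Q'}+\eta$ within distance $1$ of $B$. Also $\psi_\delta\ge\chi_Q\ge\chi_{Q'}$ everywhere.

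*Verification of (15).* The subgradient inequality gives

$$\langle s,\ x-\Pi_Bx\rangle\ge\psi_\delta(x+e)-\psi_\delta(\Pi_Bx+e)\ge\chi_{Q'}(x+e)-\chi_{Q'}(\Pi_Bx+e)-\eta .$$

If the $V$-component of $x$ has norm at most $R$, it equals that of $\Pi_Bx$, and the two support functions cancel.

Otherwise the two components are $tu$ and $Ru$, for a unit vector $u\in V$ and some $t>R$. The convex function $\rho\mapsto\chi_{Q'}(\rho u+e)$ is at most $G'$ at $\rho=0$ and at least $\kappa R-G'=G'$ at $\rho=R$. It is therefore nondecreasing on $[R,\infty)$, so the difference is nonnegative. ∎

### B.3. Proof of Lemma 3

We use three standard theorems (Evans & Gariepy, 1992):

- Almost every point of a measurable set is a density point of that set.
- A Lipschitz map $\mathcal N$ from a Euclidean space to itself is differentiable almost everywhere.
- For such a map and any measurable set $Z$, the measure of $\mathcal N(Z)$ is at most $\int_Z|\det D\mathcal N|$.

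*The null set.* For positive integers $P,N$, let $E_{P,N}$ be the set of $z\in\mathbb R^d$ with the following property. For every $\delta\le1/N$, some compact convex set $B$ inside the ball of radius $N\delta$ about $w(z)$ satisfies $\operatorname{def}_{P,\delta}(B,v(z))\le\delta/P$.

These sets increase with $N$. By Lemma 2, they cover $\mathbb R^d$ for each $P$. Let $Z_0$ consist of all points that lie in some closure $\overline{E_{P,N}}$ without being a density point of it. Then $Z_0$ is null.

For the untilted map $\mathcal N$, let $Z$ be the set of $(z,\mathbf y)$ such that $z\in Z_0$, or $\mathcal N$ is not differentiable at $(z,\mathbf y)$, or its derivative there is singular. Then $\mathcal N(Z)$ is null. A tilt $c$ replaces $\mathcal N$ by $\mathcal N+c$, and we exclude the tilts $c\in-\mathcal N(Z)$. For every other tilt, no zero of the tilted map lies in $Z$.

*Proof of (i).* If $r\in\partial F(w)$ and $z=w+r-\nabla\ell(w)$, then $w(z)=w$ and

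$$\mathcal N(z,\mathbf y^*(w))=(r,0,\dots,0).$$

Every zero has this form with $r=0$. A minimizer of $F$ provides one, and the zeros form a compact set.

The derivative at each zero is invertible. So near a zero, $\|\mathcal N\|$ is at least a positive multiple of the distance to it. In particular, the zeros are isolated and hence finite in number.

The points $(z,\mathbf y^*(w))$ with $\|r\|\le1$ form a compact set. On it, $\|\mathcal N\|$ is bounded below outside these neighborhoods of the zeros. For $\|r\|\ge1$, the distance to a zero is at most $C+\|r\|$. This proves (i).

*Proof of (ii).* Let $G''=G+\max_{\mathcal X}\|\nabla\ell\|$. Choose an integer $P\ge\max\{G,2/\eta\}$ with $G''/P^2+1/P\le\eta$, and let $\delta\le1$.

If $\|r\|\ge P\sqrt\delta$, take $B=\{w\}$ and $v=r-\nabla\ell(w)$. By (2), the defect is at most $\delta(G''+\|r\|)\le\eta\|r\|^2$.

If $\|r\|<P\sqrt\delta$, then by (i) the point $z=w+r-\nabla\ell(w)$ is within $CP\sqrt\delta$ of the first component $z^*$ of a zero. Choose $N$ so that all of the finitely many such $z^*$ lie in $E_{P,N}$. Each is a density point of $\overline{E_{P,N}}$, so

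$$\operatorname{dist}(z,E_{P,N})=o(\|z-z^*\|)\qquad\text{as }z\to z^* .$$

Hence, for all $\delta$ below a threshold independent of $(w,r)$, some $z'\in E_{P,N}$ satisfies $\|z'-z\|\le\sqrt\delta/P$. Take $v=v(z')$, together with the set $B$ that the definition of $E_{P,N}$ provides for $z'$. Since $w(\cdot)$ and $v(\cdot)$ are nonexpansive,

$$\|v+\nabla\ell(w)-r\|\le\sqrt\delta/P,\qquad \max_{x\in B}\|x-w\|\le\sqrt\delta/P+N\delta .$$

Both are at most $\eta\sqrt\delta$ for small $\delta$. The defect is at most $\delta/P\le\eta\delta$. ∎
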